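# The least disturbance-to-state gain of an uncertain triangular ODE cascaded with a reaction-diffusion equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a chain of $n\ge3$ integrators with an unknown nonlinearity of known linear growth rate $\theta$. The chain is driven through a $1$-d reaction-diffusion equation and is subject to in-domain and boundary disturbances. For feedforward nonlinearities, Benabdallah and Dlala made this cascade disturbance-to-state stable by output feedback. We ask how small any causal output feedback can make the gain in that estimate.

For their class and $\theta\ge1$, the least gain has exact order $\theta^n$. If the nonlinearity is lower triangular instead, and $m$ is the least number of integrators in a loop that it can close, then the *logarithm* of the least gain has exact order $\theta^{1/m}$ as $\theta\to\infty$. Both statements hold for time-invariant, locally Lipschitz nonlinearities. Consequently, the feedforward pattern of dependence is the largest one with polynomial gain.

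If the lower triangular nonlinearity may also vary in time and contain unknown delays of any finite size, and the shortest loop is unique, the logarithm of the least gain is asymptotic to $\pi^{-1}(\kappa_m\theta/m!)^{1/m}$. Here $\kappa_m=1$ for $m=n$ and $\kappa_m=2$ otherwise. All upper bounds are achieved by linear, time-invariant, infinite-dimensional controllers.

*Key words:* Cascaded ODE-heat system; Disturbance-to-state stabilization; Output feedback; Performance limitations; Triangular systems.

## 1 Introduction

Input-to-state stability (ISS), due to Sontag [22], is now a standard measure of robustness for both ODEs and PDEs [12, 17]. For a closed-loop system with state $x$ and disturbance $d$, it is the estimate

$$\|x(t)\|\le\beta(\|x_0\|,t)+\gamma\Big(\sup_{r\le t}\|d(r)\|\Big),\qquad \beta\in\mathcal{KL},\ \gamma\in\mathcal K.\tag{1}$$

A stabilization theorem asserts that some gain $\gamma$ exists. Its size decides which disturbances can actually be tolerated.

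Linear ODEs driven through a heat equation were stabilized by backstepping in [15, 23]. ISS designs are given in [25] and, with time-varying coefficients, in [5]. For nonlinear ODEs, state feedback is treated in [2, 3], and output feedback without disturbances in [7]. Benabdallah and Dlala [4] obtain (1) by output feedback for a chain of integrators with a feedforward nonlinearity, and they ask about broader classes of nonlinearities.

These works analyze particular controllers. So does [13], which computes the gain achievable by a family of boundary feedbacks for a parabolic PDE. We know of no earlier result that determines, over all controllers, how the least gain of such a nonlinear cascade depends on the growth rate.

We determine this dependence for the cascade of [4] with $n\ge3$. Suppose that $|f_i(X)|\le\theta\sum_{j:(i,j)\in\mathcal E}|X_j|$ for a nonempty set of pairs $\mathcal E$, and put $m=\min_{(i,j)\in\mathcal E}|j-i-1|$. Let $\Gamma^*$ be the least gain that one controller can guarantee for all such locally Lipschitz $f$. As $\theta\to\infty$, we prove the following.

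- If $j\ge i+2$ on $\mathcal E$, then $\Gamma^*\asymp\theta^{n/m}$ (Theorem 9). For the class of [4], this reads $\theta^n\le\Gamma^*\le C\theta^n$.
- If $j\le i$ on $\mathcal E$, then $\log\Gamma^*\asymp\theta^{1/m}$ (Theorem 11).
- In the second case, if $f$ may vary in time and contain arbitrary bounded delays, and exactly one pair attains $m$, we find the exact constant in the exponent (Theorem 14).

The exponent $\theta^{1/m}$ is larger than linear theory suggests. The term $f_i=\theta X_j$ creates the unstable eigenvalue $\lambda=\theta^{1/m}$, and diffusion attenuates the signal $e^{\lambda t}$ only by about $e^{-\sqrt\lambda}$. The true exponent has the order of $\lambda$. The reason is that a controller with gain $\Gamma$ either produces much larger excursions of the ODE, or has almost no effect on it for a time close to $1/(\pi\log\Gamma)$. An unknown nonlinearity can exploit both alternatives.

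Section 2 formulates the problem. Section 3 constructs the controller and proves well-posedness and stability. Section 4 proves the matching lower bounds, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Problem statement

### 2.1 Problem formulation

Fix $n\ge3$ and $c\in\mathbb R$. The cascade of [4] is

$$\dot X=AX+Bu(0,t)+f+B_1d_1(t),\tag{2}$$

$$u_t=u_{xx}+cu+d_2(x,t),\qquad x\in(0,1),\tag{3}$$

$$u_x(0,t)=d_3(t),\qquad u_x(1,t)=U(t)+d_4(t),\tag{4}$$

with measured output

$$y(t)=(X_1(t),u(1,t)).\tag{5}$$

Here $AX=(X_2,\dots,X_n,0)^T$ and $B=e_n$, where $e_1,\dots,e_n$ is the canonical basis. The vector $B_1$ is unknown, and we normalize it by $|B_1|\le1$. The norm of $L^2(0,1)$ is denoted by $\|\cdot\|$. The disturbances are measurable and locally bounded, and

$$D(t)=\sup_{r\le t}\big(|d_1(r)|+\|d_2(\cdot,r)\|+|d_3(r)|+|d_4(r)|\big).$$

Initial data $(X_0,u_0)$ lie in $\mathbb R^n\times L^2(0,1)$, controls lie in $L^2_{\rm loc}$, and $u$ is the mild solution.

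A *controller* is any causal map $y\mapsto U$. It may be nonlinear, discontinuous, time-varying or infinite-dimensional. A dynamic output feedback started from its zero state is an example.

A hat denotes the Laplace transform, and $*$ denotes convolution in time on $[0,\infty)$.

### 2.2 Assumptions and discussion

A *pattern* is a nonempty set $\mathcal E\subset\{1,\dots,n\}^2$. It is *feedforward* if $j\ge i+2$ for all $(i,j)\in\mathcal E$, and *lower triangular* if $j\le i$ for all $(i,j)\in\mathcal E$. In both cases we put

$$m=\min_{(i,j)\in\mathcal E}|j-i-1|,\qquad \kappa_m=\begin{cases}1,&m=n,\\2,&m<n.\end{cases}$$

The designer knows $\mathcal E$ and $\theta$, but not $f$. We consider two classes of nonlinearities.

**Assumption 1.** The term $f=f(X)$ is locally Lipschitz and $|f_i(X)|\le\theta\sum_{j:(i,j)\in\mathcal E}|X_j|$.

**Assumption 2.** The term $f=f[X](t)$ is a causal map, Lipschitz from bounded subsets of $C([0,T];\mathbb R^n)$ to $L^\infty(0,T;\mathbb R^n)$ for each $T$. There is a finite $h$, depending on $f$, such that

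$$|f_i[X](t)|\le\theta\sum_{j:(i,j)\in\mathcal E}\ \max_{(t-h)_+\le r\le t}|X_j(r)|.\tag{6}$$

Assumption 1 implies Assumption 2. The growth condition of [4] is that of Assumption 1 for the largest feedforward pattern, for which $m=1$.

**Definition 3.** A controller *has gain* $\Gamma$ on a class of nonlinearities if there is $\gamma\in\mathcal K$, with $\gamma(1)=\Gamma$, such that the following holds for each $f$ in the class and each $|B_1|\le1$. For all initial data and disturbances, the closed loop has a global solution, unique on every interval $[0,T]$, and

$$|X(t)|+\|u(\cdot,t)\|\le\beta\big(|X_0|+\|u_0\|,t\big)+\gamma(D(t)).\tag{7}$$

The function $\beta\in\mathcal{KL}$ may depend on $f$ and $B_1$. The infimum of the gains of all controllers is denoted by $\Gamma^*(\theta)$ under Assumption 1 and by $\Gamma^*_{\rm del}(\theta)$ under Assumption 2, with $\inf\emptyset=\infty$.

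Clearly $\Gamma^*\le\Gamma^*_{\rm del}$, and both are nondecreasing in $\mathcal E$.

**Remark 4.** Both classes are invariant under $f\mapsto f(r\,\cdot)/r$. Hence the infimum of $\gamma(r)/r$ is the same for every $r>0$. Our controllers have linear $\gamma$ and exponentially decaying $\beta$, so the results also hold for the exponential notion of stability used in [4]. The lower bounds use only $B_1=B$.

**Remark 5.** Several tools below are borrowed.

- The design combines a modal compensator, as in [20], the flat parametrization of the heat equation [16], the usual rescaling of a chain of integrators [4, 19], and a spectral radius small-gain test [14].
- The link between attenuation and lag is Bode's gain-phase relation [6]. Laplace transform methods for tracking through a heat equation appear in [9], and an upper bound on the open-loop cost of approximate tracking is proved in [1].
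- The lower bound of Theorem 9 uses the classical obstruction of an unstable zero [21].
- The lower bound of Theorem 11 redefines an unknown function at unvisited points, in the spirit of [24], and uses an evasion argument, in the spirit of [18].
- The lower bound of Theorem 14 stores a peak value in a delay, as in the necessity proofs of [8, 14].

## 3 Controller design and well-posedness

The controller generates a reference solution $u^r$ of the undisturbed PDE from $X_1$. A fixed inner loop makes $u$ follow $u^r$.

### 3.1 Inner loop and filter design

**Lemma 6.** There is a causal linear time-invariant map $\mathcal K_0$, depending only on $c$, such that the system

$$\begin{aligned}&\tilde u_t=\tilde u_{xx}+c\tilde u+d_2,\qquad \tilde u(\cdot,0)=u_0,\\&\tilde u_x(0,t)=d_3,\qquad\tilde u_x(1,t)=\mathcal K_0[\tilde u(1,\cdot)](t)+d_4\end{aligned}\tag{8}$$

has a unique solution, which satisfies

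$$\begin{aligned}\|\tilde u(\cdot,t)\|&\le Ce^{-t}\|u_0\|+CD(t),\\|\tilde u(0,t)|&\le C(1+t^{-1/4})e^{-t}\|u_0\|+CD(t).\end{aligned}\tag{9}$$

The proof is in Appendix A. The next lemma provides a filter that decays fast enough at high frequencies to be passed backwards through the PDE.

**Lemma 7.** Let $1\le m\le n$ and $\varepsilon>0$. There is $M_0\ge1$ such that, for each $M\ge M_0$, there is a function $F_M$, holomorphic on $\operatorname{Re}\sigma>-1$ and real on the real axis, with the following properties.

1. $F_M(\sigma)=1+O(\sigma^n)$ as $\sigma\to0$.
2. For every $N$,
$$|F_M(\sigma)|\le C_N(1+|\sigma|)^{-N}\exp\Big(M-\operatorname{Re}\sqrt{\pi M(\sigma+1)}\Big).\tag{10}$$
3. Put $G_q=\sigma^{-q}(1-F_M)$ for $1\le q\le n$, and $G_q=-\sigma^{-q}F_M$ for $-n\le q\le0$. Then $G_q=\hat g_q$, where
$$|g_q(t)|\le Ce^{-t/2},\qquad\|g_m\|_{L^1}\le\frac{\kappa_m+\varepsilon}{m!}.$$

The constants $C$ and $C_N$ do not depend on $M$.

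The proof is in Appendix B.

### 3.2 Output feedback design

Choose a time scale $\tau>0$ and put

$$M=\max\Big\{M_0,\frac1{\pi\tau}\Big\},\qquad g_q^\tau(t)=\frac1\tau g_q\Big(\frac t\tau\Big),\qquad H=\sum_{q=0}^n\binom nq g_q^\tau.$$

Define a kernel $R(x,t)$ by

$$\hat R(x,s)=-(s+1/\tau)^nF_M(\tau s)\cosh\big(x\sqrt{s-c}\big).$$

The function $(\operatorname{Re}\sqrt z)^2=(|z|+\operatorname{Re}z)/2$ is subadditive and vanishes on the negative axis. Therefore $\operatorname{Re}\sqrt{s-c}\le\operatorname{Re}\sqrt{s+1/\tau}+\sqrt{|c|}$. Since $\pi M\tau\ge1$, estimate (10) gives, for every $N$,

$$|\hat R(x,s)|\le C_Ne^M\tau^{-n}(1+|\tau s|)^{-N},\qquad 0\le x\le1,\quad\operatorname{Re}s>-1/\tau.$$

Derivatives in $x$ only add powers of $|s-c|^{1/2}$. By Laplace inversion, $R$ is smooth, vanishes for $t\le0$, solves $R_t=R_{xx}+cR$ with $R_x(0,t)=0$, and satisfies

$$|R(x,t)|\le Ce^M\tau^{-n-1}e^{-t/(2\tau)}.\tag{11}$$

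The controller is

$$\begin{aligned}&\xi+H*\xi=X_1,\qquad u^r(x,\cdot)=R(x,\cdot)*\xi,\\&U=u^r_x(1,\cdot)+\mathcal K_0\big[u(1,\cdot)-u^r(1,\cdot)\big].\end{aligned}\tag{12}$$

The first equation is a Volterra equation of the second kind. Thus (12) is a causal linear time-invariant map of the output (5).

### 3.3 Stability analysis of the closed-loop system

Define a number $a$ and a nonnegative $n\times n$ matrix $Q$ by

$$a=\theta\sum_{(k,l)\in\mathcal E}\tau^{k-l+1},\qquad Q_{pl}=\theta\sum_{k:(k,l)\in\mathcal E}\tau^{k-l+1}\|g_{k-p+1}\|_{L^1}.\tag{13}$$

We use the maximal row sum as matrix norm. By Lemma 7, $\|Q\|\le Ca$.

**Theorem 8.** Under Assumption 2, the closed loop (2)–(4), (12) is well posed. If the spectral radius of $Q$ is less than $1$, then (7) holds with $\beta(r,t)=C're^{-\omega t}$ for some $C',\omega>0$, and with $\gamma(r)=\Gamma r$, where

$$\Gamma\le C(1+a)\,\|(I-Q)^{-1}\|\,(\tau^n+\tau^{-n})\,e^M.\tag{14}$$

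The constant $C$ depends only on $n$, $c$ and $\varepsilon$.

**Proof.** We first reduce the closed loop to an integral equation, and then estimate its two components.

**First step: reduction and well-posedness.** The difference $\tilde u=u-u^r$ solves (8), so it does not depend on $X$. With $w=f+B_1d_1+B\tilde u(0,\cdot)$, the ODE reads $\dot X=AX+Bu^r(0,t)+w$.

We write convolution identities in Laplace notation. By causality they hold on every finite interval. With $W_k=\hat w_k+X_k(0)$, we have

$$s^n\hat X_1=\hat R(0,s)\hat\xi+\sum_ks^{n-k}W_k,\qquad s^n(1+\hat H)=(s+1/\tau)^n\big(1-F_M(\tau s)\big).$$

Since $\hat X_1=(1+\hat H)\hat\xi$, it follows that

$$\hat\xi=\sum_k\frac{(\tau s)^{n-k}}{(\tau s+1)^n}\,\tau^kW_k.\tag{15}$$

Put $Z_p=\tau^{p-1}X_p$. From $\hat X_p=s^{p-1}\hat X_1-\sum_{k<p}s^{p-1-k}W_k$ we obtain

$$Z_p=\sum_k\tau^k\big(g^\tau_{k-p+1}*w_k+X_k(0)\,g^\tau_{k-p+1}\big).\tag{16}$$

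Conversely, a solution of (16) gives a closed-loop solution through (15). The kernels in (16) are bounded. The contraction principle therefore gives a unique local solution, and (6) with Gronwall's inequality makes it global.

**Second step: estimate of the ODE state.** Call *transient* any term $C'e^{-\omega t}(|X_0|+\|u_0\|)$, where $C',\omega>0$ may depend on the controller, on $\theta$ and on $h$.

Fix $T>0$. By (9), the terms of (16) that do not involve $f$ are bounded on $[0,T]$ by a transient plus $b=C(\tau+\tau^n)D(T)$. Let

$$z=b\,(I-Q)^{-1}\mathbf 1,\qquad\zeta_p=(|Z_p|-z_p)_+.$$

Since $z=b\mathbf 1+Qz$, relations (6) and (16) give

$$\zeta_p(t)\le\text{transient}+\theta\sum_{(k,l)\in\mathcal E}\tau^{k-l+1}\int_0^t|g^\tau_{k-p+1}(t-r)|\max_{[(r-h)_+,\,r]}\zeta_l\ dr.$$

For small $\omega>0$, the vector with components $\eta_p=\max_{t\le T}e^{\omega t}\zeta_p(t)$ therefore satisfies

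$$\eta\le C'(|X_0|+\|u_0\|)\mathbf 1+Q_\omega\eta.$$

Here $Q_\omega$ is obtained from $Q$ by replacing $\|g_q\|_{L^1}$ with $e^{\omega h}\|e^{\omega t}g_q^\tau\|_{L^1}$. As $\omega\to0$ we have $Q_\omega\to Q$. For small $\omega$, the matrix $(I-Q_\omega)^{-1}$ thus exists and is nonnegative. Hence $|Z_p(t)|\le\text{transient}+z_p$ on $[0,T]$, with constants independent of $T$.

**Third step: estimate of the PDE state.** Let $J=\|(I-Q)^{-1}\|\ge1$. By the second step, $\tau^k|f_k|\le\text{transient}+aJb$. Then (15) gives $|\xi|\le\text{transient}+C(1+a)Jb$, and (11) gives

$$|u^r(x,t)|\le\text{transient}+Ce^M\tau^{-n}(1+a)Jb.$$

Take $t=T$, and use $X_p=\tau^{1-p}Z_p$, $u=u^r+\tilde u$ and (9). This proves (14). ∎

## 4 The least disturbance-to-state gain

We use the uniqueness in Definition 3 repeatedly in the following form. If a trajectory satisfies the closed-loop equations for given data on $[0,t]$, then it is the closed-loop solution for those data on $[0,t]$.

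### 4.1 Feedforward nonlinearities

**Theorem 9.** Let $\mathcal E$ be feedforward. There is $C=C(n,c)$ such that, for all $\theta\ge1$,

$$m\,\theta^{n/m}\le\Gamma^*(\theta)\le\Gamma^*_{\rm del}(\theta)\le C\theta^{n/m}.$$

**Proof.**

**First step: upper bound.** Take $\varepsilon=1$ and $\tau=\tau_0\theta^{1/m}$ with $\tau_0\ge1$. Then $M=M_0$ and $a\le n^2\tau_0^{-m}$. For a large fixed $\tau_0$ we have $\|Q\|\le1/2$, and (14) gives the bound.

**Second step: lower bound.** Take $(i,j)\in\mathcal E$ with $j=i+m+1$. Put $f=-\theta X_je_i$, $B_1=B$ and $\lambda=\theta^{-1/m}$. Consider a controller with gain $\Gamma$. By (7), zero data give the zero solution, so the controller maps $y=0$ to $U=0$.

Fix $t_1>0$. On $[0,t_1]$, set $u=0$, $U=0$, $d_1=e^{\lambda(t-t_1)}$ and

$$X_l=0\quad(l\le i),\qquad X_l=\lambda^{l-n-1}e^{\lambda(t-t_1)}\quad(l>i).$$

The other disturbances are zero, and $d_1=0$ after $t_1$. These functions solve (2)–(4) with $y=0$, because $X_{i+1}=\theta X_j$. They are therefore the closed-loop solution up to time $t_1$.

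Along the whole solution, $Y=\sum_{l=1}^{j-1}\lambda^{1-l}X_l$ satisfies $\dot Y=\lambda(Y-X_1)$. Since $Y$ is bounded,

$$m\lambda^{-n}=Y(t_1)=\lambda\int_0^\infty e^{-\lambda r}X_1(t_1+r)\,dr\le\Gamma+\beta(|X(0)|,0).$$

As $t_1\to\infty$ we have $X(0)\to0$. Hence $\Gamma\ge m\theta^{n/m}$. ∎

### 4.2 Dead time of the reaction-diffusion actuator

Now let $\mathcal E$ be lower triangular. Fix $(i,j)\in\mathcal E$ with $i-j+1=m$, and put

$$\lambda=\theta^{1/m},\qquad\alpha=1/20.$$

Fix a controller with gain $\Gamma$ under Assumption 1 or Assumption 2. A *run* is a closed-loop solution with

- zero initial data, $B_1=B$, $d_3=d_4=0$ and $D\le1$;
- a nonlinearity $f=\varphi e_i$ that satisfies the assumption in force for the pattern $\{(i,j)\}$.

Write $v=u(0,\cdot)$ and $X_{n+1}=v+d_1$. Every run satisfies $|X|+\|u\|\le\Gamma$ and

$$X_j^{(m)}=X_{i+1}+\varphi,\qquad X_{i+1}^{(n-i)}=v+d_1.\tag{17}$$

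The symbol $\delta$ denotes the difference of a quantity between two runs. In particular, $\delta\varphi$ is the difference of the values that the two nonlinearities take along their runs.

**Lemma 10.** Let $\mu,T>0$ satisfy $\pi\mu T<1$. There is $\lambda_0=\lambda_0(\mu,T,n,c)$ such that the following holds if $\lambda\ge\lambda_0$ and $\Gamma\le e^{\mu\lambda}$.

1. Let $S\ge\lambda^{-n-1}$. Suppose that two runs have the same $d_2$, coincide on $[0,t_1]$, and satisfy
$$\int_{t_1}^\infty e^{-(t-t_1)}\big(|\delta X_j|+|\delta\varphi|+|\delta d_1|\big)\,dt\le\lambda^{n+1}S.\tag{18}$$
Then $|\delta v|\le S/\lambda$ on $[t_1,t_1+T/\lambda]$.
2. The run with $\varphi=\theta|X_j|$, $d_1=1/2$ and $d_2=0$ satisfies
$$\sup_{t\ge0}\ \lambda\int_t^{t+\alpha/\lambda}|X_j|\,dr\ge\lambda^{-n-1}.$$

The proof is in Appendix C. We will obtain hypothesis (18) by taking for $S$ a supremum over a whole family of runs.

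### 4.3 Lower triangular nonlinearities

**Theorem 11.** Let $n\ge3$ and let $\mathcal E$ be lower triangular. There are $c_1,c_2,\theta_0>0$, depending only on $n$ and $c$, such that for $\theta\ge\theta_0$

$$c_1\theta^{1/m}\le\log\Gamma^*(\theta)\le\log\Gamma^*_{\rm del}(\theta)\le c_2\theta^{1/m}.$$

**Proof.** For the upper bound, take $\varepsilon=1$ and $\tau=\tau_0/\lambda$, with $\tau_0\le1\le\lambda$. Then $a\le n^2\tau_0^m$. For a small fixed $\tau_0$ we have $\|Q\|\le1/2$, and (14) gives the bound.

For the lower bound, define $T>1$ by $(T-1)^{2m-1}=400\,(2m-1)!$, and put $\mu=1/(4T)$. Suppose that, along a sequence $\lambda\to\infty$, there are controllers with gain $\Gamma\le e^{\mu\lambda}$ under Assumption 1. We derive a contradiction in three steps, so that $c_1=\mu$ is admissible. All runs below have $d_2=0$.

**First step: extremal runs.** Let $\varsigma\in\{-1,1\}$. Call a triple $(\varphi,d_1,t_0)$ *extremal of sign* $\varsigma$ if $\sup|d_1|<1$ and, for every $t\ge t_0$, the function $\varphi$ equals $\varsigma\theta|X_j|$ on a neighborhood of the point $X(t)$ of its run. An extremal triple remains extremal when $t_0$ is increased.

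Although $\varphi$ cannot depend on time, the sign can be changed after $t_0$ without altering the past.

**Lemma 12.** Let $(\varphi,d_1,t_0)$ be extremal, and let $\varsigma\in\{-1,1\}$ and $\epsilon>0$. There is an extremal triple $(\tilde\varphi,\tilde d_1,t_0+\epsilon)$ of sign $\varsigma$, with $\sup|\tilde d_1-d_1|\le\epsilon$, whose run coincides with the given run on $[0,t_0]$.

The proof, which uses $n\ge3$, is in Appendix D.

Define
$$S=\sup\ \lambda\int_{t_0}^{t_0+\alpha/\lambda}|X_j|\,dt,$$
where the supremum is over all extremal triples. By Lemma 10, $\lambda^{-n-1}\le S\le\Gamma$.

**Second step: branching.** Choose an extremal triple for which this integral is at least $S/2$. Apply Lemma 12 with both signs and with $\epsilon=S/(\lambda^2(1+\Gamma))$. We obtain three runs that coincide up to $t_0$.

Let $z(r)$, $z_+(r)$ and $z_-(r)$ be their components $X_j(t_0+r/\lambda)$. On every interval of length $\alpha$ in $[0,\infty)$, each of $|z|$ and $|z_\pm|$ has integral at most

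$$S+\lambda\epsilon\Gamma\le2S.\tag{19}$$

For any two of these runs, the left side of (18), with $t_1=t_0$, is thus at most $C\theta S$. Since $\theta\le\lambda^n$, Lemma 10 applies. It gives $\delta v=o(S)$, and hence $\delta X_{i+1}=o(S)$, on $[t_0,t_0+T/\lambda]$. Here $o(S)$ denotes a term whose ratio to $S$ tends uniformly to $0$ as $\lambda\to\infty$.

Let $\mathcal I$ denote integration from $0$. By (17), on $[0,T]$ we have

$$|z_+-z|\le\mathcal I^m(|z_+|+|z|)+o(S),\tag{20}$$

$$z_+-z_-=\mathcal I^m(|z_+|+|z_-|)+o(S).\tag{21}$$

In (21), the initial interval $[0,\lambda\epsilon]$, on which the signs are not yet in force, contributes at most $C\lambda\epsilon\Gamma=o(S)$.

**Third step: contradiction.** By (19) and (20), $|z_+-z|\le5S$ on $[0,\alpha]$. Therefore

$$\int_0^\alpha|z_+|\,dr\ge\frac S2-5\alpha S=\frac S4.$$

Put $q=|z_+|+|z_-|$. By (21), $q\ge\mathcal I^mq-o(S)$ on $[0,T]$. Substituting this inequality into itself gives, on $[T-\alpha,T]$,

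$$q\ge\mathcal I^{2m}q-o(S)\ge\frac S4\,\frac{(T-1)^{2m-1}}{(2m-1)!}-o(S)=100S-o(S).$$

By (19), however, the mean of $q$ on this interval is at most $4S/\alpha=80S$. This is a contradiction. ∎

This lower bound does not use the form of the output. It remains true if the whole state is measured.

**Corollary 13.** Let $n\ge3$ and let $\mathcal E$ be any pattern. Then $\Gamma^*(\theta)$ is bounded by a polynomial in $\theta$ as $\theta\to\infty$ if and only if $\mathcal E$ is feedforward.

**Proof.** Sufficiency is Theorem 9. If $\mathcal E$ contains a pair with $j\le i$, apply Theorem 11 to that pair alone. If $\mathcal E$ contains $(i,i+1)$ and $\theta\ge1$, then $f=-X_{i+1}e_i$ is allowed. This makes $X_i$ constant in the absence of disturbances, so $\Gamma^*=\infty$. ∎

### 4.4 Exact exponent for nonlinearities with delays

**Theorem 14.** Let $\mathcal E$ be lower triangular, and suppose that exactly one pair $(i,j)\in\mathcal E$ has $i-j+1=m$. Then

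$$\lim_{\theta\to\infty}\frac{\log\Gamma^*_{\rm del}(\theta)}{\theta^{1/m}}=\frac1\pi\Big(\frac{\kappa_m}{m!}\Big)^{1/m}.$$

For example, a single diagonal term costs $\exp\big((2/\pi+o(1))\theta\big)$, whatever the reaction coefficient $c$.

**Proof.**

**First step: upper bound.** Fix $\tau_0<(m!/\kappa_m)^{1/m}$, and then $\varepsilon>0$ such that $r_0:=\tau_0^m(\kappa_m+\varepsilon)/m!<1$. Take $\tau=\tau_0/\lambda$.

Every pair other than $(i,j)$ contributes $O(1/\lambda)$ to (13). Thus $a$ is bounded and $Q=Q_0+O(1/\lambda)$, where $Q_0$ is bounded, vanishes outside column $j$, and has $(Q_0)_{jj}\le r_0$. The spectral radius of $Q_0$ is $(Q_0)_{jj}$. For large $\lambda$, the spectral radius of $Q$ therefore stays below $1$ by a fixed margin, and $(I-Q)^{-1}$ is bounded. Theorem 8 gives

$$\log\Gamma^*_{\rm del}\le\frac{\lambda}{\pi\tau_0}+O(\log\lambda).$$

Letting $\tau_0$ increase to $(m!/\kappa_m)^{1/m}$ proves the upper bound.

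**Second step: storing a peak.** Let $\mu>0$. Suppose that, along a sequence $\lambda\to\infty$, there are controllers with gain $\Gamma\le e^{\mu\lambda}$ under Assumption 2. Fix $0<T<1/(\pi\mu)$. It suffices to prove that $\kappa_mT^m\le m!$.

Let $S$ be the supremum of $|X_j(t)|$ over all runs and all times. By Lemma 10, $\lambda^{-n-1}\le S\le\Gamma$. Fix $\epsilon\in(0,1)$. Choose a run and a time $t_0$ at which $z_0=X_j(t_0)$ satisfies $|z_0|\ge(1-\epsilon)S$, and put $W=(1-\epsilon)\theta S$.

Let $w:(t_0,\infty)\to[-W,W]$ be measurable with bounded support. Keep the data up to time $t_0$. After $t_0$, take $d_1=0$, any $d_2$ with $\|d_2\|\le1$, and

$$\varphi[X](t)=w(t)\,X_j(t_0)/z_0.$$

This nonlinearity satisfies Assumption 2. The resulting run, which we call a *continuation*, has $\varphi=w$ after $t_0$. Unless stated otherwise, $d_2=0$ after $t_0$.

Suppose that two continuations have the same $d_2$, and that their functions $w$ agree up to some $t_1\ge t_0$. Suppose also that these functions equal $W$ and $-W$, respectively, on $(t_1,t_2)$, where $t_2=t_1+T/\lambda$. The left side of (18) is at most $2(1+\theta)S$. Lemma 10 and (17) therefore give

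$$\delta X_j(t_2)=2(1-\epsilon)S\,\frac{T^m}{m!}+o(S).\tag{22}$$

The left side is at most $2S$. Letting $\lambda\to\infty$ and then $\epsilon\to0$ gives $T^m\le m!$. This settles the case $m=n$.

**Third step: the factor two.** Let $m<n$. It is enough to find a continuation, a sign $\varsigma$ and an interval $(t_1,t_2)$ as above such that

$$w=-\varsigma W\ \text{ on }(t_1,t_2),\qquad\varsigma X_j(t_2)\ge-S/\lambda.\tag{23}$$

Indeed, after reversing the sign of $w$ on $(t_1,t_2)$, the left side of (22) is at most $S+S/\lambda$. This gives $2T^m\le m!$.

*Case $j\ge2$.* Take $w=-W$ on $(t_0,t_0+L)$. Since $\dot X_{j-1}=X_j$ and $|X_{j-1}|\le\Gamma$, the mean of $X_j$ on $(t_0+1,t_0+L)$ is at least $-2\Gamma/(L-1)$. For large $L$, some $t_2$ in this interval satisfies (23) with $\varsigma=1$.

*Case $j=1$.* Then $i=m<n$. Start from the continuation with $w=0$. Take $\zeta\in C_c^\infty(t_0,\infty)$ with $0\le\zeta\le W$ and $\zeta=W$ on an interval $(t_1,t_2)$ of length $T/\lambda$. With $\psi(x)=(1-x^2)^2$, define

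$$w=\zeta,\qquad X_l=0\ \ (l\le i),\qquad X_l=-\zeta^{(l-i-1)}\ \ (l>i),$$

$$u=-\zeta^{(n-i)}\psi,\qquad d_2=-\zeta^{(n-i+1)}\psi+\zeta^{(n-i)}(\psi''+c\psi).$$

These functions solve (2)–(4) with $f=we_i$, $U=0$ and $y=0$. Since $n-i\ge1$, we can stretch $\zeta$ in time so that $\|d_2\|\le1$.

Adding or subtracting this trajectory does not change the output, and hence does not change the control. We obtain two continuations, with $w=\zeta$ and $w=-\zeta$, that have the same value $X_1(t_2)$. One of them satisfies (23). ∎

## 5 Conclusion

For $n\ge3$ and $\theta\ge1$, no causal output feedback can bring the gain in the stabilization theorem of [4] below $\theta^n$, and a linear controller achieves this order. The feedforward pattern of [4] is the largest one with polynomial gain. Lower triangular patterns can be stabilized for every growth rate, but the logarithm of their least gain has order $\theta^{1/m}$. When time-varying nonlinearities with delays are allowed and the shortest loop is unique, the constant in this exponent is explicit.

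We have not determined that constant under Assumption 1, or when there are several shortest loops. Also, the nonlinearities built in Lemma 12 have growth rate $\theta$ but may have much larger Lipschitz constants. Whether a known bound on the Lipschitz constant lowers the exponent remains open.

## Appendix A: Proof of Lemma 6

The Neumann eigenfunctions are $\psi_0=1$ and $\psi_k=\sqrt2\cos(k\pi x)$, with eigenvalues $\lambda_k=c-k^2\pi^2$. Choose $N\ge1$ with $\lambda_N<-2$. Put $\Lambda=\operatorname{diag}(\lambda_k)_{k<N}$ and $b=(\psi_k(1))_{k<N}$.

The eigenvalues are distinct and no entry of $b$ vanishes. Hence there are a row $K$ and a column $L$ such that the spectra of $\Lambda+bK$ and $\Lambda-Lb^T$ lie in $\operatorname{Re}s<-2$. Identify $K$ and $L$ with the corresponding combinations of $\psi_0,\dots,\psi_{N-1}$. Define $\mathcal K_0[\tilde u(1,\cdot)]=\langle K,\check u\rangle$, where

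$$\check u_t=\check u_{xx}+c\check u+L(x)\big(\tilde u(1,t)-\check u(1,t)\big),$$

$$\check u_x(0,t)=0,\qquad\check u_x(1,t)=\langle K,\check u\rangle,\qquad\check u(\cdot,0)=0.$$

The closed loop is a cascade of four systems:

1. the modes $k\ge N$ of $\tilde u-\check u$, driven by the disturbances;
2. the modes $k<N$ of $\tilde u-\check u$, with matrix $\Lambda-Lb^T$, driven by the disturbances and by the trace at $x=1$ of the first system;
3. the modes $k<N$ of $\check u$, with matrix $\Lambda+bK$, driven by $(\tilde u-\check u)(1,t)$;
4. the modes $k\ge N$ of $\check u$, driven by $\langle K,\check u\rangle$.

In the first and fourth systems, the impulse responses from a boundary input and from $L^2(0,1)$ into $C([0,1])$ are bounded, respectively, by

$$2\sum_{k\ge N}e^{\lambda_kt}\le Ct^{-1/2}e^{-2t},\qquad\Big(2\sum_{k\ge N}e^{2\lambda_kt}\Big)^{1/2}\le Ct^{-1/4}e^{-2t}.$$

Both bounds are integrable against $e^t$. The free motion of these modes also decays like $e^{-2t}$ in $L^2(0,1)$. Solving the four systems in order gives existence, uniqueness and (9). ∎

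## Appendix B: Proof of Lemma 7

**First step: an auxiliary function.** For $\operatorname{Re}z>0$, let

$$\Phi(z)=\frac{2z}\pi\int_2^\infty\frac{\sqrt{y/2}-1}{z^2+y^2}\,dy.$$

This function extends holomorphically to $|z|<2$, with

$$\Phi(0)=0,\qquad\Phi'(0)=\frac2\pi\int_2^\infty\frac{\sqrt{y/2}-1}{y^2}\,dy=\frac1\pi.\tag{24}$$

Its real part is the Poisson integral of $(\sqrt{|y|/2}-1)_+$. Since $\operatorname{Re}\sqrt z$ is the Poisson integral of $\sqrt{|y|/2}$, we have

$$\operatorname{Re}\Phi(z)\ge\max\{0,\ \operatorname{Re}\sqrt z-1\}.\tag{25}$$

The boundary function is a positive superposition of indicators of sets $\{|y|>r\}$. On a vertical line, the Poisson integral of such an indicator is least on the real axis. Hence

$$\operatorname{Re}\Phi(z)\ge\Phi(\operatorname{Re}z).\tag{26}$$

**Second step: a filter with unit delay.** We construct a real function $g\in C_c^\infty([0,\infty))$ such that

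$$g(t)=\frac{t^{m-1}}{(m-1)!}\ \text{ on }[0,1],\qquad\int_0^\infty t^kg\,dt=0\ \ (0\le k<n-m),\qquad\|g\|_{L^1}\le\frac{\kappa_m+\varepsilon/2}{m!}.$$

First cut off the polynomial just after $t=1$. This suffices if $m=n$. If $m<n$, subtract a nonnegative bump of the same mass supported in $(2,3)$.

To remove the remaining moments, choose $\chi_k\in C_c^\infty(1,2)$ whose moments of orders $0,\dots,n-m-1$ all vanish, except that of order $k$, which equals $1$. The function $L^{-k-1}\chi_k(t/L)$ has the same moments of these orders, and its $L^1$ norm is $O(L^{-k})$. Subtract suitable multiples of these functions for $1\le k<n-m$, with $L$ large.

Let $\rho=-g^{(m)}$ on $(0,\infty)$. Then $\rho$ is smooth and compactly supported in $[1,\infty)$, and

$$1-\hat\rho=\sigma^m\hat g=O(\sigma^n).$$

The function $e^{\sigma+1}\hat\rho(\sigma)$ decays faster than every power of $|\sigma|$ on $\operatorname{Re}\sigma\ge-1$. With $\hat\rho$ in place of $F_M$, the kernels of item 3 are the first $n$ primitives of the unit impulse minus $\rho$, and the derivatives of $-\rho$. They are bounded and compactly supported, and the one of index $m$ is $g$.

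**Third step: replacing the delay.** Put

$$E_M(\sigma)=\exp\Big(-M\Phi\big(\pi(\sigma+1)/M\big)\Big).$$

By (24), $E_M\to e^{-\sigma-1}$ locally uniformly as $M\to\infty$. Let $p_M$ be the Taylor polynomial of degree $n-1$, at $0$, of $e^{-\sigma-1}/E_M$. Its coefficients tend to those of the constant $1$. Define

$$F_M(\sigma)=e^{\sigma+1}\hat\rho(\sigma)\,E_M(\sigma)\,p_M(\sigma).$$

Item 1 holds by construction, and item 2 follows from (25).

For $|q|\le n$, the function $\sigma^{-q}(F_M-\hat\rho)$ is holomorphic on $\operatorname{Re}\sigma>-1$. Since $|E_M|\le1$, it decays rapidly there, uniformly in $M$. It also tends to $0$ pointwise on the line $\operatorname{Re}\sigma=-1/2$. By inversion on this line and dominated convergence, it is the transform of a function bounded by $o(1)e^{-t/2}$. This proves item 3 for large $M_0$. ∎

## Appendix C: Proof of Lemma 10

We use two classical facts.

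First, let $w$ be a solution of $w_t=w_{xx}+cw$ that is bounded in $L^2(0,1)$, with $w_x(0,t)=0$ and $w(\cdot,0)=0$. Extend it evenly in $x$, and by zero for $t<0$. The extension solves the same equation on $(-1,1)\times\mathbb R$. By the interior estimates for the heat equation [10, §2.3.3], it is smooth, and each derivative is bounded on $[-x_0,x_0]\times\mathbb R$ for $x_0<1$. In particular,

$$|\partial_t^kw(0,t)|\le C_k\sup_r\|w(\cdot,r)\|,\qquad k\ge0.\tag{27}$$

Second, if $\Psi$ is bounded and holomorphic on the closed right half-plane, then $\log|\Psi|$ is at most the Poisson integral of its boundary values [11, Ch. II].

**Proof of item 1.** Shift time so that $t_1=0$. Choose $\mu<\mu'<1/(\pi T)$, and put $M=\mu'\lambda$ and $\sigma_0=1+|c|$. For large $\lambda$ we have $\|\delta u\|\le2\Gamma\le Se^M$. The first fact applies to $\delta u$, so $\delta v$ is smooth and bounded.

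Let $s=\sigma_0+\mathrm iy$. By (17) and (18),

$$|\widehat{\delta v}(s)|=\big|s^{n-j+1}\widehat{\delta X_j}-s^{n-i}\widehat{\delta\varphi}-\widehat{\delta d_1}\big|\le S\lambda^{n+1}|s|^n.$$

On the other hand, with $\nu=\sqrt{s-c}$, the PDE gives $\widehat{\delta u}(x,s)=\widehat{\delta v}(s)\cosh(\nu x)$. Integrating over $0<x<1$, we find

$$|\widehat{\delta v}(s)|\,\frac{|\sinh\nu|}{|\nu|}\le Se^M.$$

We have $\operatorname{Re}\nu\ge\max\{1,\sqrt{|y|/2}\}$, so $|\sinh\nu|\ge e^{\operatorname{Re}\nu}/3$. Also $|\nu|\le2|s|$. Hence

$$|\widehat{\delta v}(s)|\le6S|s|\,e^{M-\sqrt{|y|/2}}.$$

The function

$$\Psi(z)=\frac{\widehat{\delta v}(z+\sigma_0)}{6S\lambda^{n+1}(z+\sigma_0)^n}$$

is bounded and holomorphic on $\operatorname{Re}z\ge0$. The two estimates above give $\log|\Psi(\mathrm iy)|\le-(\sqrt{|y|/2}-M)_+$. By the second fact,

$$\log|\Psi(z)|\le-M\operatorname{Re}\Phi(z/M^2).$$

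By (24), we can fix $\eta\in(0,1)$ with $\Phi(\eta)>\mu'T\eta$. On the line $z=M^2(\eta+\mathrm iy)$, relations (25) and (26) give

$$\log|\Psi(z)|\le-(M-1)\Phi(\eta)+1-\sqrt{|y|/2}.$$

Laplace inversion along this line yields, for $0\le t\le T/\lambda$,

$$|\delta v(t)|\le CS\lambda^{n+1}M^{2n+2}e^{\eta M^2t-M\Phi(\eta)}\le CS\lambda^{3n+3}e^{-M(\Phi(\eta)-\mu'T\eta)}.$$

This is at most $S/\lambda$ for large $\lambda$.

**Proof of item 2.** Suppose that the inequality fails. Then this run and the zero run satisfy (18) with $t_1=0$ and $S=1$. By item 1, $v+d_1\ge1/4$ on $[0,T/\lambda]$. Since $\varphi\ge0$, relations (17) give on this interval

$$X_j(t)\ge\frac{t^{n-j+1}}{4\,(n-j+1)!}.$$

Integration over $[0,\min\{T,\alpha\}/\lambda]$ shows that the supremum is at least a fixed positive multiple of $\lambda^{-n}$. This is a contradiction for large $\lambda$. ∎

## Appendix D: Proof of Lemma 12

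We keep $\varphi$ on the curve already visited and change it away from that curve. A small disturbance then prevents the state from returning to the curve.

Decrease $\epsilon$ so that $\sup|d_1|+\epsilon<1$. In this proof, constants may depend on $\Gamma$, $\theta$ and $\epsilon$. By (27), each derivative of $v$ is bounded uniformly over all runs with $d_2=0$. In particular, these runs have a common speed bound $|\dot X|\le V$, with $V\ge1$, whatever their nonlinearity.

**First step: prediction over a short interval.** Put $N_1=2n^2$ and $N=(N_1+1)^2+1$. For a small length $\ell>0$, let

$$\eta_1=\ell^{N_1+1},\qquad\eta_2=\eta_1^{N_1+1},\qquad\text{so that}\quad\ell^N=\ell\eta_2.$$

Suppose that a run has been fixed up to a time $t_*$. Since $v$ is smooth, its Taylor polynomial $v_*$ of degree $N-1$ at $t_*$ is determined by the past. For $p\in\Pi=[0,\epsilon/n]^n$, continue the run with the disturbance

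$$d_1(t_*+r)+\sum_{l=1}^np_lr^{l-1},\qquad0<r\le\ell.$$

Fix a sign. Let $Y(r,p)$ solve (2) from $X(t_*)$ with this disturbance, with $v_*$ in place of $v$, and with the nonlinearity $\pm\theta|Y_j|e_i$. After enlarging $V$, we have $|\partial_rY|\le V$. As long as the true nonlinearity equals $\pm\theta|X_j|$ along the run, Gronwall's inequality gives, for small $\ell$,

$$|X(t_*+r)-Y(r,p)|\le C\ell^N\le\eta_2/2.\tag{28}$$

We claim that, for small $\ell$ and $0<r\le\ell$,

$$|Y(r,p)-Y(r,p')|\ge C^{-1}r^{2n}|p-p'|.\tag{29}$$

To see this, put $\zeta_l(s)=r^{l-n-1}\big(Y_l(rs,p)-Y_l(rs,p')\big)$ and $\varpi_l=r^{l-1}(p_l-p_l')$. On $[0,1]$ we have

$$\zeta'=A\zeta+B\sum_l\varpi_ls^{l-1}+r^mb(s)\zeta_je_i,\qquad\zeta(0)=0,$$

for some measurable $b$ with $|b|\le\theta$. When $b=0$, the map $\varpi\mapsto\zeta(1)$ is invertible. Indeed, a polynomial of degree less than $n$ that is orthogonal on $[0,1]$ to $1,(1-s),\dots,(1-s)^{n-1}$ vanishes. The last term changes $\zeta(1)$ by $O(r^m|\varpi|)$. Thus $|\zeta(1)|\ge C^{-1}|\varpi|$, which gives (29).

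It follows from (29) that every measurable set $\Omega\subset\mathbb R^n$ satisfies

$$\operatorname{meas}\{p\in\Pi:Y(r,p)\in\Omega\}\le Cr^{-N_1}\operatorname{meas}\Omega.\tag{30}$$

**Second step: reaching a new point.** Since $n\ge3$, there is an index $k\le n-1$ with $k\ne i$. Every run satisfies $\dot X_k=X_{k+1}$.

Apply the first step at $t_*=t_0$, with the given $\varphi$ and its sign. For small $\ell$, the run stays in the neighborhood of $X(t_0)$ on which $\varphi=\pm\theta|X_j|$, so (28) holds.

In the ball of radius $\Gamma+1$, the $2\eta_1$-neighborhood of $X([0,t_0])\cup\{X_{k+1}=0\}$ has measure $O(\eta_1)$. By (30), $Y(\ell,p)$ lies in this neighborhood only for a set of $p$ of measure $O(\ell)$. We can therefore choose $\ell<\epsilon/2$ and $p$ such that the point $P=X(t_0+\ell)$ is not in $X([0,t_0])$ and has $P_{k+1}\ne0$.

Let $t_1\in(t_0,t_0+\ell]$ be the first time at which this run reaches $P$. From now on the run is fixed on $[0,t_1]$, and we put $\mathcal C=X([0,t_1])$.

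Let $r_1=|P_{k+1}|/(2V)$. Since $X(0)=0$, we have $r_1<t_1$. The distance $\rho_0$ from $P$ to $X([0,t_1-r_1])$ is positive. Consider any run that coincides with ours up to $t_1$. On $[t_1-r_1,t_1+r_1]$, its derivative $\dot X_k$ has constant sign and modulus at least $|P_{k+1}|/2$. With

$$r_2=\min\{r_1,\ \rho_0/(2V),\ \epsilon/2\},\qquad t_2=t_1+r_2,$$

every such run therefore satisfies

$$\operatorname{dist}(X(t_2),\mathcal C)\ge\eta_0:=\tfrac12\min\{\rho_0,\ r_2|P_{k+1}|\}>0.\tag{31}$$

**Third step: avoiding the old curve.** We now choose a new small length $\ell$, depending on $\mathcal C$, with $\eta_1\le\eta_0$. Define

$$\tilde\varphi=\chi\varphi+(1-\chi)\,\varsigma\theta|X_j|,\qquad\chi(X)=\Big(1-\frac{\operatorname{dist}(X,\mathcal C)}{\eta_2}\Big)_+.$$

This function is locally Lipschitz, satisfies $|\tilde\varphi|\le\theta|X_j|$, and equals $\varphi$ on $\mathcal C$. Replacing $\varphi$ by $\tilde\varphi$ thus leaves the run unchanged on $[0,t_1]$. Use the disturbance $d_1$ on $(t_1,t_2]$, so that (31) holds.

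Suppose that the run is fixed up to some $t_*\ge t_2$, with $\operatorname{dist}(X(t_*),\mathcal C)\ge\eta_1$. Apply the first step with the sign $\varsigma$. For $r\le\eta_1/(2V)$, every $Y(r,p)$ is at distance at least $\eta_1/2\ge2\eta_2$ from $\mathcal C$.

Cover $[\eta_1/(2V),\ell]$ by a grid of mesh at most $\eta_2/V$ with at most $C/\eta_2$ points. Discard $p$ if $Y(r,p)$ is within $3\eta_2$ of $\mathcal C$ at a grid point, or if $Y(\ell,p)$ is within $2\eta_1$ of $\mathcal C$.

The set $\mathcal C$ is a curve of finite length and $n\ge3$. Its $\eta$-neighborhood therefore has measure at most $C\eta^2$ for $\eta\le1$. By (30), the discarded set has measure at most

$$C\eta_2^{-1}\eta_1^{-N_1}\eta_2^2+C\ell^{-N_1}\eta_1^2\le C\ell.$$

The constant does not depend on $\ell$, $t_*$ or $\tilde\varphi$. If $\ell$ is small enough, some $p\in\Pi$ remains. For this $p$, the distance from $Y(r,p)$ to $\mathcal C$ is at least $2\eta_2$ on $[0,\ell]$, and at least $2\eta_1$ at $r=\ell$.

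Estimate (28) holds as long as the true run is at distance at least $\eta_2$ from $\mathcal C$, and it then keeps the run at distance at least $3\eta_2/2$. By continuity, it holds on the whole interval. In particular, $\operatorname{dist}(X(t_*+\ell),\mathcal C)\ge\eta_1$.

We repeat this construction at $t_*=t_2,\ t_2+\ell,\ t_2+2\ell,\dots$. It defines $\tilde d_1$ with $\sup|\tilde d_1-d_1|\le\epsilon$. For every $t\ge t_2$, the function $\chi$ vanishes near $X(t)$. Since $t_2\le t_0+\epsilon$, the triple $(\tilde\varphi,\tilde d_1,t_0+\epsilon)$ is extremal of sign $\varsigma$. ∎
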